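\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A sharp threshold for estimating the volume under the ROC surface when nonignorable verification varies across centres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the volume under the ROC surface (VUS) from $n$ subjects recruited in $J$ centres, each with its own nonignorable verification mechanism, disease process and case mix. The asymptotic theory of \citet{to} requires a fixed number of parameters. We show that, after a correction of growing order, their four estimators remain asymptotically normal whenever the centre sizes satisfy $\sum_j m_je^{-am_j}=o(\sqrt n)$ for every $a>0$. For equal sizes this means $J=o(n/\log n)$. The same holds for a fifth estimator, which needs no disease model. These results follow from a uniform finite-sample expansion, and a consistent variance estimator is given. The size condition is also necessary: when it fails, no estimator has the same guarantee. Consistency alone is attainable if and only if $J=o(n)$.
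\end{abstract}

{\small\noindent{\sc Key words:} Diagnostic test; Incidental parameters; Minimax lower bound; Nonignorable missing data; Verification bias.}

\section{Introduction and background}

A diagnostic test for a disease with three ordered stages is commonly summarised by its VUS \citep{nakas}. Estimating it requires the true stage, which is often ascertained for only some of the subjects. If the decision to verify depends on the stage itself, the missingness is nonignorable (NI), and the decision process has to be estimated together with the VUS. In a study that pools many hospitals or physicians, there is little reason to expect that process to be the same everywhere.

Let $T$ be the test result, $\mathbf A$ a covariate vector and $\X=(T,\mathbf A^\top)^\top$. Let $D=(D_1,D_2,D_3)$ be the class indicators and $V$ the verification indicator. We observe $O=(\X,V,VD)$. Put $G_k(\cdot)=\Pr(T\in\cdot\,,D_k=1)$ and $\theta_k=G_k(\R)$. The VUS is
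\begin{equation}\label{vus}
\mu=\Gamma(G)=\frac{\iiint K\,dG_1\,dG_2\,dG_3}{G_1(\R)G_2(\R)G_3(\R)},
\end{equation}
where
\[
K(t_1,t_2,t_3)=\I(t_1<t_2<t_3)+\tfrac12\I(t_1=t_2<t_3)+\tfrac12\I(t_1<t_2=t_3)+\tfrac16\I(t_1=t_2=t_3).
\]
Let $\X_1$ be the subvector of $\X$ that may affect verification; the remaining coordinates are instruments. With $\z_k=(1,\X_1^\top,\I(k=1),\I(k=2))^\top$, \citet{to} assume
\begin{align}
\pi_k&=\Pr(V=1\mid\X,D_k=1)=(1+w_k)^{-1},\qquad w_k=\exp(-\gamma^\top\z_k),\label{ver}\\
\rho_{k(1)}&=\Pr(D_k=1\mid\X,V=1)\propto\exp\{(1,\X^\top)\eta_k\},\qquad \eta_3=0.\label{dis}
\end{align}
Write $\pi=\sum_kD_k\pi_k$ and $\bar w=\sum_k\rho_{k(1)}w_k$. Bayes' rule gives $\Pr(V=1\mid\X)=1/(1+\bar w)$, and the class probabilities of an unverified subject are $\rho_{k(0)}=\rho_{k(1)}w_k/\bar w$. Those authors estimate $\xi=(\eta_1,\eta_2,\gamma)$ by a mean score equation, and then use
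\begin{equation}\label{est}
\widehat\mu=\frac{\sum K(T_i,T_{i'},T_{i''})\widehat D_{1i}\widehat D_{2i'}\widehat D_{3i''}}{\sum\widehat D_{1i}\widehat D_{2i'}\widehat D_{3i''}},
\end{equation}
with sums over triples of distinct subjects. Here $\widehat D_{ki}=d_k(O_i;\widehat\xi)$, and $d_k$ is one of
\begin{equation}\label{pseudo}
\begin{array}{ll@{\qquad}ll}
\text{FI:}&V\rho_{k(1)}+(1-V)\rho_{k(0)},&\text{IPW:}&VD_k/\pi_k,\\[2pt]
\text{MSI:}&VD_k+(1-V)\rho_{k(0)},&\text{PDR:}&VD_k/\pi_k-\rho_{k(0)}(V/\pi-1).
\end{array}
\end{equation}
These are the full imputation, mean score imputation, inverse probability weighting and pseudo doubly robust methods. Their Theorem~3.1 states that all four are consistent and asymptotically normal. It assumes identically distributed subjects, a parameter of fixed dimension, and three conditions (C1)--(C3) on an associated U-process.

The dimension is also fixed in the related ROC results of \citet{zhang}, \citet{yu}, \citet{toduc} and \citet{hu}. For general NI data, \citet{mk} remove the outcome model, and \citet{lmt} treat the response mechanism nonparametrically. Both work with a fixed law, and their nonparametric steps rely on smoothness, which is not available across unordered centre labels. Giving each centre its own parameters leads to the incidental parameter problem of \citet{ns}. A plug-in estimate from $m$ subjects typically has bias of order $1/m$. Pooling does not remove this bias, so the usual argument stops at $J=o(\sqrt n)$.

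In panel data, \citet{hn} and \citet{dj} remove leading bias terms, and \citet{bjw} obtain corrections of any fixed order in likelihood models. The guarantees for a fixed order require the group size to grow like a power of $n$. For certain discrete-outcome panel models, \citet{ddl} and \citet{dw} study approximations whose error falls rapidly with the group size. \citet{zeng} consider covariates with many levels under ignorability.

In this paper we determine exactly which centre sizes allow the two conclusions of \citet{to} to be retained when \emph{all} parameters, and the covariate law, are centre-specific. For equal sizes, the admissible dimension for normality increases from $O(1)$ to $o(n/\log n)$, and no estimator can go further. Conditions (C1)--(C3) are not assumed.

Two tools are borrowed. The correction is the sample-split Taylor estimator of \citet{kl}, which is related to higher order influence functions \citep{robins}. The lower bound uses priors with matching moments \citep{lns}, applied to the function $1/x$ as in \citet{wy}. Our contribution is to control the correction for an implicitly defined parameter at orders proportional to the centre size, to carry it through to the VUS, and to construct NI mechanisms that give a matching converse.

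Section~\ref{s:prop} defines the estimators and Section~\ref{s:asy} establishes their behaviour. Section~\ref{s:low} proves the converse, and Section~\ref{s:con} discusses scope and limitations. Supporting proofs are in the appendices.

\section{The proposal}\label{s:prop}

All subjects are independent. Centre $j$ contributes $m_j\ge1$ of them, each with law $P_j$ for $(\X,D,V)$, and $n=\sum_{j=1}^Jm_j\ge3$. The sizes are fixed or conditioned upon, and we call $(m_1,\dots,m_J)$ the design. The target $\mu$ is the VUS of the pooled population $\sum_j(m_j/n)P_j$. Thus $G_k=\sum_j(m_j/n)G_{jk}$ in (\ref{vus}), where $G_{jk}(\cdot)=P_j(T\in\cdot\,,D_k=1)$. Both the design and the laws may change with $n$. We write $Qf=\int f\,dQ$, and a dot denotes the Jacobian in $\xi$.

A method consists of an estimating function $g$, the functions $d_k$, and a criterion $\mathcal C$ that is used to select a root. For the four methods in (\ref{pseudo}), $g$ stacks the score of (\ref{dis}) and the mean score of (\ref{ver}):
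\[
g(O;\xi)=\begin{pmatrix}\sum_kVD_k\,\partial\log\rho_{k(1)}/\partial\eta\\[2pt]
\sum_k\{VD_k(1-\pi_k)-(1-V)\rho_{k(0)}\pi_k\}\z_k\end{pmatrix}.
\]
The criterion is $\mathcal C(Q,\xi)=-Q\log\mathcal L(\xi)$, where
\[
\mathcal L=\Big\{\sum_kVD_k\rho_{k(1)}+(1-V)\bar w\Big\}\Big/(1+\bar w)
\]
is the likelihood given $\X$.

We add a calibration method, CAL, based on \citet{ck} and \citet{wsk}. It assumes (\ref{ver}) only. For a bounded continuous function $h$ with the dimension of $\gamma$, it takes
\[
\xi=\gamma,\qquad g=h(\X)(V/\pi-1),\qquad d_k=VD_k/\pi_k,\qquad\mathcal C(Q,\xi)=|Qg(\xi)|.
\]
For each of the five methods, a law $P$ that follows the relevant models with parameter $\xi_P$ satisfies
\begin{equation}\label{unb}
Pg(\xi_P)=0,\qquad\E_P\{d_k(O;\xi_P)\mid\X\}=\E_P(D_k\mid\X).
\end{equation}

Let $\Xi\subset\R^p$ be a compact parameter set, put $b=1+\sup_{k,o,\xi\in\Xi}|d_k(o;\xi)|$, and fix $a\in(0,1/6]$. In a centre of size $m\ge3$, the order of the correction is
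\[
q=\lceil\min(am,\log n)\rceil\le\lfloor m/3\rfloor .
\]
Split the centre into three folds whose sizes differ by at most one. Assign them the roles below in each of the three cyclic orders, so that every fold has every role once. All splits are made without looking at the data.
\begin{enumerate}[(i)]
\item \emph{Pilot fold.} Let $\widetilde P$ be its empirical law and $\widetilde f(\xi)=\widetilde Pg(\xi)$. Minimise $\mathcal C(\widetilde P,\cdot)$ over $\Xi$, and let $\widetilde\xi$ be a real zero of $\widetilde f$ nearest to the minimiser.
\item \emph{Correction fold.} For each $l=1,\dots,q$, divide this fold into $l$ blocks whose sizes differ by at most one. Let $f_{l1},\dots,f_{ll}$ be the block averages of $g(O;\cdot)$. For $u$ near $0\in\R^l$, let $\xi_l(u)$ be the local solution, with $\xi_l(0)=\widetilde\xi$, of
\[
\widetilde f(\xi)+\sum_{\nu=1}^lu_\nu\{f_{l\nu}(\xi)-\widetilde f(\xi)\}=0.
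\]
Define
\[
Y_0(o)=d_k(o;\widetilde\xi),\qquad Y_l(o)=\frac1{l!}\,\frac{\partial^{\,l}d_k(o;\xi_l(u))}{\partial u_1\cdots\partial u_l}\bigg|_{u=0},
\]
and let $\widehat d_k(o)$ be $\sum_{l=0}^qY_l(o)$ truncated to $[-b,b]$.
\item \emph{Evaluation fold.} For its subjects, set $\widehat D_{ki}=\widehat d_k(O_i)$.
\end{enumerate}
We take $\widehat d_k\equiv1/3$ if $m<3$, if $\widetilde\xi$ does not exist, or if the Jacobian of $\widetilde f$ at $\widetilde\xi$ is singular. Ties are resolved measurably.

The proposed estimator $\widehat\mu$ is (\ref{est}) with these $\widehat D_{ki}$, pooled over all centres. To keep its moments finite, we truncate it to $[-1,2]$ and set it to $0$ if the denominator vanishes.

\section{Asymptotic behaviour}\label{s:asy}

We use the following conditions.
\begin{enumerate}[({A}1)]
\item For some $\delta>0$, the functions $g$, $d_k$ and, when it is used, $\log\mathcal L$ extend to $\{\xi\in\mathbb C^p:\operatorname{dist}(\xi,\Xi)<2\delta\}$. The extensions are bounded and continuous in $(o,\xi)$, and holomorphic in $\xi$.
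\item The laws $P_j$ belong to a fixed weakly compact set $\K$. Every $P\in\K$ has positive class prevalences and follows the models required by the method, with parameter $\xi_P\in\Xi$.
\item For every $P\in\K$, $\xi_P$ is the only minimiser of $\mathcal C(P,\cdot)$ on $\Xi$, and $M_P=P\dot g(\xi_P)$ is invertible.
\end{enumerate}
We call such a set $\K$ \emph{regular}. Condition (A1) holds for all five methods if $\X$ ranges over a compact set, because all denominators then stay away from zero near $\Xi$. For CAL it suffices that $\pi$ be bounded away from zero for real $\gamma$ near $\Xi$, since $|w_k|$ depends only on the real part of $\gamma$. For the likelihood criterion, the first part of (A3) is identifiability. The second part asks for the inverse matrix that appears in Theorem~3.1 of \citet{to}.

Let $\psi_k(t)$ be the mean of $K$ when its $k$th argument is $t$ and the other two are drawn independently from the corresponding pooled class laws. Put
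\[
\phi_k=(\psi_k-\mu)/\theta_k,\qquad y(O;\xi)=\sum_k\phi_k(T)d_k(O;\xi).
\]
Write $\xi_j$ and $M_j$ for $\xi_{P_j}$ and $M_{P_j}$. For subject $i$ in centre $j$, define
\begin{equation}\label{if}
\varphi_i=y(O_i;\xi_j)-P_jy(\xi_j)-\{P_j\dot y(\xi_j)\}M_j^{-1}g(O_i;\xi_j),
\end{equation}
and let $\sigma_n^2=n^{-1}\sum_i\E\varphi_i^2$. Finally, set
\[
B_n(a)=\sum_{j=1}^Jm_je^{-am_j},
\]
and consider the size condition
\begin{equation}\label{S}
B_n(a)=o(\sqrt n)\quad\text{for every }a>0.\tag{S}
\end{equation}
For centres of equal size, (\ref{S}) is equivalent to $J=o(n/\log n)$.

\begin{theorem}\label{t:main}
Take any of the five methods and assume (A1)--(A3). There are $a_0>0$ and $C<\infty$ such that, for every $a\le a_0$, every design and all $P_1,\dots,P_J\in\K$,
\begin{equation}\label{main}
\E\Big|\widehat\mu-\mu-\frac1n\sum_{i=1}^n\varphi_i\Big|\le C\,\frac{\sqrt J+B_n(a)}{n}.
\end{equation}
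As $n\to\infty$, the following hold uniformly over the choice of the $P_j$.
\begin{enumerate}[(a)]
\item If $J=o(n)$ and $a=\min(\sqrt{J/n},1/6)$, then $\widehat\mu-\mu\to0$ in probability.
\item If (\ref{S}) holds and $a=\min(a_n,1/6)$, where $a_n$ solves $B_n(a_n)=a_n\sqrt n$, then $\sigma_n$ is bounded and
\begin{equation}\label{clt}
d_{\mathrm{BL}}\big\{\sqrt n(\widehat\mu-\mu),\,\mathcal N(0,\sigma_n^2)\big\}\to0,
\end{equation}
where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance between laws.
\end{enumerate}
\end{theorem}

When $J=1$, $\varphi_i$ is the influence function $(\Lambda_{i,*}+Q_{i,*})/(\theta_1\theta_2\theta_3)$ of \citet{to}, reading $V_iu_i$ for $u_i$ in their information matrix for $\eta$. The correction and the splitting therefore leave the limiting variance unchanged.

The proof rests on a lemma about a single centre, proved in Appendix~\ref{a:lem}. That appendix also shows that $M_P^{-1}$ is bounded on $\K$. From now on, $c$ and $C$ denote positive constants that depend only on the method, $\Xi$ and $\K$.

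\begin{lemma}\label{l:one}
Assume (A1)--(A3). There is $a_0>0$ with the following property. Let $a\le a_0$, and consider a centre of size $m\ge3$ with law $P\in\K$. Let $\zeta$ be the average of $-M_P^{-1}g(O;\xi_P)$ over the correction fold. Then
\[
\widehat d_k(o)=d_k(o;\xi_P)+\dot d_k(o;\xi_P)\zeta+R(o),
\]
where $\E\sup_oR(o)^2\le Cm^{-2}$ and $\sup_o|\E R(o)|\le Ce^{-q}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write $\epsilon_n=\{\sqrt J+B_n(a)\}/n$, so that $\epsilon_n\ge1/n$. For a signed measure $W$ on $\R$, let $|W|$ be its total variation and $\|W\|=\sup_t|W(-\infty,t]|$.

\emph{Step 1: a maximal inequality.} Independent random signed measures $W_l$ satisfy the standard bound
\begin{equation}\label{max}
\E\Big\|\sum_l(W_l-\E W_l)\Big\|\le C\Big(\sum_l\E|W_l|^2\Big)^{1/2}.
\end{equation}
To check it, treat positive and negative parts separately, so that $W_l\ge0$, and symmetrise with random signs. Given the $W_l$, the symmetrised process is sub-Gaussian for the semimetric $|v(t)-v(t')|^{1/2}$, where $v(t)=\sum_l|W_l|\,W_l(-\infty,t]$. The covering number at radius $x$ is at most $1+x^{-2}\sum_l|W_l|^2$. Dudley's entropy bound \citep[Corollary 2.2.8]{vw} and Jensen's inequality give (\ref{max}).

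\emph{Step 2: the pooled measures.} Let $\widehat G_k=n^{-1}\sum_i\widehat D_{ki}\delta_{T_i}$. For $i$ in centre $j$, abbreviate $d_{ki}=d_k(O_i;\xi_j)$, and define $\dot d_{ki}$ and $g_i$ likewise. Put $\dot G_{jk}=\E(\dot d_{ki}\delta_{T_i})$. Let $\zeta_i$ and $R_i$ be the objects in Lemma~\ref{l:one} for the rotation in which $i$ is evaluated. They are independent of $O_i$.

For the rotation in which $i$ lies in the correction fold, let $\alpha_i$ be the size of the evaluation fold divided by that of the correction fold. If $m_j<3$, put $\zeta_i=0$, $\alpha_i=0$ and $R_i=1/3-d_k(\cdot\,;\xi_j)$; the bounds of the lemma then hold trivially. In all cases $|\alpha_i-1|\le C/m_j$. Define
\[
\ell_{ki}=d_{ki}\delta_{T_i}-G_{jk}-\alpha_i\dot G_{jk}M_j^{-1}g_i,\qquad L_k=n^{-1}\sum_i\ell_{ki}.
\]
The $\ell_{ki}$ are independent over $i$, satisfy $|\ell_{ki}|\le C$, and have mean zero by (\ref{unb}). Summing the expansion in the lemma gives the identity
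\[
n(\widehat G_k-G_k-L_k)=\sum_i(\dot d_{ki}\delta_{T_i}-\dot G_{jk})\zeta_i+\sum_iR_i(O_i)\delta_{T_i}.
\]

In the first sum, take one rotation at a time and condition on its correction folds. Since $\E|\zeta_i|^2\le C/m_j$, inequality (\ref{max}) bounds the expected norm by $C\sqrt J$.

In the second sum, group the terms by centre. The resulting measures $W_j$ are independent, and the lemma gives $\E|W_j|^2\le C$ and $\|\E W_j\|\le Cm_j(e^{-am_j}+1/n)$. Another application of (\ref{max}) yields
\begin{equation}\label{meas}
\E\|\widehat G_k-G_k-L_k\|\le C\epsilon_n.
\end{equation}

\emph{Step 3: passage to the VUS.} By compactness, all prevalences are at least some $\theta_*>0$. Hence the variable inside the expectation in (\ref{main}) is bounded. We may therefore assume that $n$ is large and discard events of probability $O(\epsilon_n)$. By (\ref{meas}) and the Markov and Chebyshev inequalities, we may work where all the masses $\widehat G_k(\R)$ and $(G_k+L_k)(\R)$ exceed $\theta_*/2$, and where $|n^{-1}\sum_i\varphi_i|\le1$. On this event, truncating $\widehat\mu$ to $[-1,2]$ cannot increase the error in (\ref{main}).

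The $\widehat D_{ki}$ are bounded, so adding the triples with a repeated index shows that the ratio (\ref{est}) is $\Gamma(\widehat G)+O(1/n)$. In each argument, $K$ is a step function with at most five pieces and values in $[0,1]$. Thus
\[
\Big|\iiint K\,dW_1\,dW_2\,dW_3\Big|\le C\|W_1\|\,|W_2|\,|W_3|,
\]
and the same holds with the indices permuted. The measures $\widehat G_k$ and $G_k+L_k$ have bounded total variation. Replacing them one at a time gives
\[
|\Gamma(\widehat G)-\Gamma(G+L)|\le C\sum_k\|\widehat G_k-G_k-L_k\|.
\]

It remains to expand
\[
\Gamma(G+L)-\mu=\frac{\iiint(K-\mu)\prod_kd(G_k+L_k)}{\prod_k\{\theta_k+L_k(\R)\}}.
\]
In the numerator, the term free of $L$ vanishes. The linear terms sum to $\theta_1\theta_2\theta_3\sum_k\int\phi_k\,dL_k$. A term with $r\in\{2,3\}$ factors $L_k$ has second moment $O(n^{-r})$. Indeed, its square is $n^{-2r}$ times a sum of bounded terms over $2r$ subject indices, and a term has mean zero if some index occurs only once.

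Replacing the denominator by $\theta_1\theta_2\theta_3$ costs $O(1/n)$ in mean, by the Cauchy--Schwarz inequality. Finally, replacing each $\alpha_i$ by $1$ turns $\sum_k\int\phi_k\,dL_k$ into $n^{-1}\sum_i\varphi_i$. The difference has mean zero and variance at most $CJ/n^2$. This proves (\ref{main}).

\emph{Step 4: limits.} The $\varphi_i$ are independent, centred and uniformly bounded. Part (a) follows from $B_n(a)\le J/a$.

Under (\ref{S}), each fixed $a>0$ eventually satisfies $B_n(a)<a\sqrt n$. Since $B_n$ is decreasing, $a_n\to0$, and so $B_n(a_n)=o(\sqrt n)$. For every $x>0$, separating the centres at size $x$ gives $J\le e^xB_n(1)+n/x$, whence $J=o(n)$. The bound (\ref{main}) is therefore $o(n^{-1/2})$. Take any sequence of choices of the $P_j$. Along each subsequence on which $\sigma_n$ converges, Lindeberg's theorem gives (\ref{clt}); if the limit is zero, Chebyshev's inequality does. This proves (b).
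\end{proof}

To estimate the variance, apply step (i) of Section~\ref{s:prop} to the whole of centre $j$, obtaining $\widehat\xi_j$. In (\ref{if}) and in $M_j$, replace $\xi_j$ by $\widehat\xi_j$ and $P_j$ by the empirical law of the centre, and compute $\phi_k$ from $\widehat G$. Call the result $\widehat\varphi_i$, with value $0$ when undefined, and put
\[
\widehat\sigma^2=n^{-1}\sum_i\min(\widehat\varphi_i^2,\log n).
\]
Appendix~\ref{a:var} shows that $\widehat\sigma^2-\sigma_n^2\to0$ in probability in case (b). If $\sigma_n$ is bounded away from zero, it follows that $\sqrt n(\widehat\mu-\mu)/\widehat\sigma\stackrel{d}{\to}\mathcal N(0,1)$.

\section{Necessity of the size condition}\label{s:low}

The converse already holds with a continuous test and one three-valued instrument $A$. In this section $\X=(T,A)^\top$ and $\X_1=T$. For CAL we take $h=(1,T,A,A^2)^\top$. The set $\Xi$ is any compact set containing the parameters used below.

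\begin{theorem}\label{t:low}
For every $a>0$ there are a set $\K_a$, regular for all five methods, and a constant $c>0$ with the following property. Along any sequence of designs with $n\to\infty$ and $B_n(a)\ge n^{1/3}$, every estimator $\check\mu$ satisfies
\begin{equation}\label{low}
\sup\Pr\Big\{\check\mu-\mu\le-\frac{cB_n(a)}n\Big\}+\sup\Pr\Big\{\check\mu-\mu\ge\frac{cB_n(a)}n\Big\}\ge1-o(1),
\end{equation}
where the suprema are over $P_1,\dots,P_J\in\K_a$. All laws in $\K_a$ have the same $\eta$ and satisfy $1/4\le\pi\le1/2$.
\end{theorem}

\begin{proof}
\emph{The family.} Choose $\varepsilon\in(0,1)$ with $(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)=e^{-a/4}$. Put $(v_1,v_2,v_3)=(1,0,-1)$ and $N=360-30\varepsilon$. For $\tau\in[\varepsilon,1]$, define $P^\tau$ by
\[
N\,P^\tau(A=s,D_k=1,V=1)=\begin{cases}20(2-\tau),&s=0,\\ 3\tau k^s,&s=1,2.\end{cases}
\]
The corresponding probabilities with $V=0$ are these multiplied by $w_k=2+v_k\varepsilon/\tau$. Given $(A,D,V)$, let $T$ be uniform on $(0,1)$ if $A=0$, and on $(1,2)$ otherwise.

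For $s=0,1,2$, the values of $N\,P^\tau(A=s,V=0)$ are
\[
120(2-\tau),\qquad36\tau-6\varepsilon,\qquad84\tau-24\varepsilon.
\]
The verified masses sum to $120/N$, so $P^\tau$ is a probability law. Moreover, the law of the observation $O$ is \emph{affine in $\tau$}. Models (\ref{ver}) and (\ref{dis}) hold, with $w_k\in[1,3]$ and $\rho_{k(1)}\propto k^A$. Appendix~\ref{a:reg} checks that $\K_a=\{P^\tau:\varepsilon\le\tau\le1\}$ is regular.

\emph{The target.} Suppose $P_j=P^{\tau_j}$, and set
\[
\bar\tau=n^{-1}\sum_jm_j\tau_j,\qquad\bar\omega=n^{-1}\sum_jm_j\varepsilon/\tau_j.
\]
Multiplied by $N$, the pooled masses of class $k$ on $(0,1)$ and on $(1,2)$ are
\[
60(2-\bar\tau)+v_k(40\bar\omega-20\varepsilon)\qquad\text{and}\qquad3(k+k^2)(3\bar\tau+v_k\varepsilon).
\]
Both are positive for all $(\bar\tau,\bar\omega)\in[\varepsilon,1]^2$. If $x_k$ is the fraction of class $k$ on $(0,1)$, then
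\[
\mu=\tfrac12x_1(1-x_3)+\tfrac16\{x_1x_2x_3+(1-x_1)(1-x_2)(1-x_3)\}.
\]
Thus $\partial\mu/\partial x_1\ge(1-x_3)/3$ and $\partial\mu/\partial x_3\le-x_1/3$. The derivatives of $x_1$, $x_2$ and $x_3$ in $\bar\omega$ are positive, zero and negative, respectively. Hence $\mu=F(\bar\tau,\bar\omega)$, where $F$ is smooth on $[\varepsilon,1]^2$ and $\partial F/\partial\bar\omega\ge c>0$ there.

\emph{The priors.} We use two classical facts; see \citet[Section 2.11]{timan} and \citet{wy}. First, the error of best uniform approximation of $1/\tau$ on $[\varepsilon,1]$ by polynomials of degree at most $m$ is
\[
\frac{1-\varepsilon}{2\varepsilon}\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Big)^m.
\]
Second, there are two probability measures on this interval, with the same first $m$ moments, whose means of $1/\tau$ differ by twice that error. Their means of $\varepsilon/\tau$ therefore differ by $(1-\varepsilon)e^{-am/4}$.

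Call a centre small if $m_j\le a^{-1}\log n$. For small centres, draw the $\tau_j$ independently from these measures with $m=m_j$. The prior $\Pi_0$ uses the measure with the smaller mean of $1/\tau$, and $\Pi_1$ uses the other. Set $\tau_j=1$ in the remaining centres. The law of the data from centre $j$ is a polynomial of degree at most $m_j$ in $\tau_j$. The entire data set therefore has the same marginal law under $\Pi_0$ and $\Pi_1$.

Let $U=\sum_{j\text{ small}}m_je^{-am_j/4}$. The other centres contribute at most $1$ to $B_n(a)$, so $U\ge B_n(a)-1$. Under the two priors, the means of $\bar\tau$ agree and the means of $\bar\omega$ differ by $(1-\varepsilon)U/n$. The values $\mu_0$ and $\mu_1$ of $F$ at these means thus satisfy $\mu_1-\mu_0\ge cU/n$. The prior variances of $\bar\tau$ and $\bar\omega$ are at most
\[
n^{-2}\sum_{j\text{ small}}m_j^2\le n^{-2}(a^{-1}\log n)\,n^{1/4}U=o(U^2/n^2).
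\]
Consequently, for $r=0,1$, we have $|\mu-\mu_r|\le(\mu_1-\mu_0)/4$ with $\Pi_r$-probability tending to one.

Let $\bar\mu=(\mu_0+\mu_1)/2$. The probability of $\{\check\mu\le\bar\mu\}$ under $\Pi_1$ and that of $\{\check\mu>\bar\mu\}$ under $\Pi_0$ sum to one. Apart from events of vanishing probability, the first implies $\check\mu-\mu\le-(\mu_1-\mu_0)/4$, and the second implies $\check\mu-\mu\ge(\mu_1-\mu_0)/4$. Bounding prior averages by suprema gives (\ref{low}).
\end{proof}

\begin{corollary}
Fix a sequence of designs with $n\to\infty$, and allow estimators to depend on $\K$.
\begin{enumerate}[(a)]
\item Every regular $\K$ admits an estimator that is consistent for all choices of the $P_j\in\K$ if and only if $J=o(n)$.
\item Every regular $\K$ admits an estimator that satisfies (\ref{clt}) for each choice of the $P_j\in\K$, with some bounded sequence $\sigma_n$, if and only if (\ref{S}) holds.
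\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{t:main}. Suppose that $J\ge xn$ along a subsequence, for some $x>0$. At least half of the centres then have size at most $2/x$, so $B_n(1)\ge xne^{-2/x}/2$. By (\ref{low}), consistency on $\K_1$ is impossible.

If (\ref{S}) fails, there are $a,x>0$ with $B_n(a)\ge x\sqrt n$ along a subsequence. For each supremum in (\ref{low}), choose laws that attain it up to $o(1)$. If (\ref{clt}) held for both choices with bounded $\sigma_n$, each supremum would have upper limit strictly below $1/2$. This contradicts (\ref{low}).
\end{proof}

The logarithmic order is also sharp for a single fixed family. With equal sizes $m$ and $\K=\K_a$, bound (\ref{main}) with tuning constant $(\log n)/m$ gives (\ref{clt}) once $m\ge a_0^{-1}\log n$. Theorem~\ref{t:low} excludes (\ref{clt}) when $m\le(2a)^{-1}\log n$.

The obstruction comes from nonignorability. In $\K_a$ the parameter $\eta$ is known. If verification were also known to be ignorable, the FI function would be the known function $\rho_{k(1)}$, and the VUS could be estimated at rate $n^{-1/2}$ for every design.

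\section{Conclusion}\label{s:con}

The FI, MSI, IPW and PDR estimators can be corrected so that normal inference on the VUS remains valid with up to $o(n/\log n)$ separately modelled centres of equal size. Condition (\ref{S}) is the exact requirement for arbitrary sizes.

The proof of Theorem~\ref{t:main} uses the models only through (\ref{unb}) and (A1)--(A3). It therefore also covers the full likelihood score and other analytic links, such as the probit. If $T$ and the non-instrumental covariates are discrete, their cells can serve as centres, with $\X_1$ empty. CAL then imposes no functional form on either process.

The result has limits. Each centre must be identified, uniformly over $\K$, so vanishing instrument strength, studied by \citet{bucker}, is not covered. For the four original methods we verify (A1) only for bounded $\X$, which \citet{to} do not assume. The converse concerns fixed centre sizes, with no assumed relation between the size of a centre and its law. We have not optimised the constants or studied numerical performance.

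\appendix
\section{Proof of Lemma \ref{l:one}}\label{a:lem}

\emph{Uniform constants.} By (A1), $\mathcal C(P,\xi)$ and $P\dot g(\xi)$ are continuous on the compact set $\K\times\Xi$. Uniqueness of the minimiser makes $P\mapsto\xi_P$ continuous. Hence $M_P^{-1}$ is bounded on $\K$. For the same reason, for every $x>0$,
\begin{equation}\label{sep}
\inf\{\mathcal C(P,\xi)-\mathcal C(P,\xi_P):P\in\K,\ \xi\in\Xi,\ |\xi-\xi_P|\ge x\}>0.
\end{equation}

Let $\mathbb B$ be the Banach space of bounded holomorphic maps from the complex $\delta$-neighbourhood of $\Xi$ to $\mathbb C^p$, with norm $\|\cdot\|_\infty$. Put $f_P=Pg\in\mathbb B$, and let $\bar f$ be the average of $g$ over $m'$ subjects. By the mean value property, $\|\bar f-f_P\|_\infty$ is at most a constant times the $L^2$ norm of $\bar f-f_P$ on the $2\delta$-neighbourhood. Its expectation is therefore at most $C/\sqrt{m'}$. The bounded differences inequality then gives
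\begin{equation}\label{conc}
\Pr(\|\bar f-f_P\|_\infty>x)\le Ce^{-cm'x^2},\qquad
(\E\|\bar f-f_P\|_\infty^s)^{1/s}\le C\sqrt{s/m'}\quad(s\ge1).
\end{equation}
The same argument applies to averages of $\log\mathcal L$.

\emph{The root as a holomorphic map.} Consider $\Phi_f(\xi)=\xi-M_P^{-1}f(\xi)$ on the complex ball $|\xi-\xi_P|\le r_0$, where $r_0\le\delta/2$. Cauchy's estimates give
\[
|\dot\Phi_f|\le C(r_0+\|f-f_P\|_\infty),\qquad|\Phi_f(\xi_P)-\xi_P|\le C\|f-f_P\|_\infty.
\]
Choose first $r_0$ and then $\kappa>0$ small enough, independently of $P$. For $\|f-f_P\|_\infty<2\kappa$, the map $\Phi_f$ is then a contraction of the ball into itself with constant $1/2$. So $f$ has exactly one zero $\xi(f)$ in the ball, its Jacobian there is invertible, and
\begin{equation}\label{root}
|\xi(f)-\xi_P|\le C\|f-f_P\|_\infty\le r_0/4.
\end{equation}
We also take $r_0$ so small that $|d_k(o;\xi)-d_k(o;\xi_P)|\le1/2$ on the ball.

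By the holomorphic implicit function theorem, $H_o(f)=d_k(o;\xi(f))$ is holomorphic for $\|f-f_P\|_\infty<2\kappa$. It is bounded uniformly in $o$ and $P$. Suppose $\|f-f_P\|_\infty\le\kappa$. Apply Cauchy's estimate to $H_o(f+\sum_\nu u_\nu\Delta_\nu)$ on the polydisc $|u_\nu|<\kappa/(l\|\Delta_\nu\|_\infty)$. Since $l^l\le e^ll!$, this gives
\begin{equation}\label{cauchy}
\frac1{l!}\big|H_o^{(l)}(f)[\Delta_1,\dots,\Delta_l]\big|\le C(e/\kappa)^l\prod_{\nu=1}^l\|\Delta_\nu\|_\infty.
\end{equation}

\emph{The pilot.} Put $\chi=\|\widetilde f-f_P\|_\infty$. Let $\G$ be the event that $\chi\le\kappa/e^2$ and that the pilot minimiser is within $r_0/4$ of $\xi_P$. By (\ref{sep}) and (\ref{conc}), $\Pr(\G^c)\le Ce^{-cm}$.

On $\G$ the zero $\xi(\widetilde f)$ is real, because $\Phi_{\widetilde f}$ preserves real points. By (\ref{root}), it is within $r_0/2$ of the minimiser. Any real zero at least as close lies in the ball, so $\widetilde\xi=\xi(\widetilde f)$. Thus, on $\G$,
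\begin{equation}\label{Y}
Y_l(o)=\frac1{l!}H_o^{(l)}(\widetilde f)[f_{l1}-\widetilde f,\dots,f_{ll}-\widetilde f].
\end{equation}

\emph{Size of the corrections.} For $l\ge1$, let $\bar Y_l=\I(\G)\sup_o|Y_l(o)|$. The $l$ blocks in (\ref{Y}) are independent of each other and of the pilot, and each has at least $m/(12l)$ subjects. Conditioning on the pilot, and using (\ref{conc}) and Minkowski's inequality twice,
\[
\E\prod_{\nu=1}^l\|f_{l\nu}-\widetilde f\|_\infty^s\le\E\big(C\sqrt{sl/m}+\chi\big)^{sl}\le(Csl/m)^{sl/2}.
\]
By (\ref{cauchy}), there is therefore a constant $C_1$ such that
\begin{equation}\label{mom}
(\E\bar Y_l^s)^{1/s}\le(C_1sl/m)^{l/2}\qquad(s\ge1,\ 1\le l\le q).
\end{equation}

Put $c_1=1/(16eC_1)$ and require $a_0\le\min(c_1/2,1/6)$. The remainder $R$ is always bounded by a constant, so the lemma is trivial for $m<2/c_1$. Otherwise $q\le c_1m$, and (\ref{mom}) with $s=2$ gives
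\begin{equation}\label{tail}
\sum_{l=2}^q(\E\bar Y_l^2)^{1/2}\le\sum_{l\ge2}\frac{2C_1l}{m}\,2^{-(l-2)}\le\frac Cm.
\end{equation}
With $s=c_1m/l\ge1$, Markov's inequality gives $\Pr(\bar Y_l>4^{-l})\le e^{-c_1m/2}$. The event
\[
\G'=\G\cap\{\bar Y_l\le4^{-l}\text{ for }1\le l\le q\}
\]
thus has probability at least $1-Ce^{-cm}$. On $\G'$, the sum $Y=\sum_{l=0}^qY_l$ satisfies $|Y|\le(b-1)+1/2+1/3<b$. No truncation occurs there, and $\widehat d_k=Y$.

\emph{Mean square of the remainder.} On $\G$, Taylor's formula and (\ref{cauchy}) with $l=2$ give, uniformly in $o$,
\[
\big|Y_0+Y_1-H_o(f_P)-H_o'(f_P)[f_{11}-f_P]\big|\le C(\chi^2+\chi\|f_{11}-f_P\|_\infty).
\]
Here $H_o(f_P)=d_k(o;\xi_P)$, and implicit differentiation gives $H_o'(f_P)[f_{11}-f_P]=\dot d_k(o;\xi_P)\zeta$. By (\ref{conc}), the right side has $L^2$ norm at most $C/m$. Combining this with (\ref{tail}) on $\G'$, and with the boundedness of $R$ off $\G'$, proves $\E\sup_oR(o)^2\le C/m^2$.

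\emph{Bias.} By multilinearity in (\ref{Y}) and independence of the blocks, on $\G$,
\[
\E\{Y(o)\mid\text{pilot}\}=\sum_{l=0}^q\frac1{l!}H_o^{(l)}(\widetilde f)[f_P-\widetilde f,\dots,f_P-\widetilde f].
\]
The function $u\mapsto H_o(\widetilde f+u(f_P-\widetilde f))$ is holomorphic for $|u|<e^2$, so the full series converges to $H_o(f_P)$. By (\ref{cauchy}), its $l$th term is at most $Ce^{-l}$. Hence
\[
\big|\E[\I(\G)\{Y(o)-d_k(o;\xi_P)\}]\big|\le Ce^{-q}.
\]
The variables $\widehat d_k-d_k$ and $\I(\G)(Y-d_k)$ agree on $\G'$. Both have bounded second moments, by (\ref{mom}) and (\ref{tail}). By the Cauchy--Schwarz inequality, their means differ by at most $Ce^{-cm}$. After decreasing $a_0$ if necessary, this is at most $Ce^{-q}$. Since $\E\zeta=0$, the bound on $\E R(o)$ follows. \qed

\section{Consistency of the variance estimator}\label{a:var}

By (\ref{max}), $\E\|L_k\|\le C/\sqrt n$. Together with (\ref{meas}), this gives $\|\widehat G_k-G_k\|=o_p(1)$. The step function bound in Step~3 then shows that $\Delta=\sup_{k,t}|\widehat\phi_k(t)-\phi_k(t)|=o_p(1)$.

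Let $\widehat P_j$ be the empirical law of centre $j$, and let $\G_j$ be the event $\G$ with the whole centre as pilot. On $\G_j$, the empirical Jacobian at $\widehat\xi_j$ has a bounded inverse. By (\ref{root}) and Cauchy's estimates, every subject of the centre then satisfies $|\widehat\varphi_i-\varphi_i|\le C(\Delta+\chi_j)$, where
\[
\chi_j=\|(\widehat P_j-P_j)g\|_\infty+|(\widehat P_j-P_j)y(\xi_j)|+|(\widehat P_j-P_j)\dot y(\xi_j)|.
\]
We have $\E\chi_j^2\le C/m_j$. These centres therefore contribute $O_p(\Delta^2+J/n)=o_p(1)$ to $n^{-1}\sum_i(\widehat\varphi_i-\varphi_i)^2$. For large $n$ we have $\varphi_i^2\le\log n$, so truncation cannot increase $|\widehat\varphi_i^2-\varphi_i^2|$.

The expected number of subjects in centres where $\G_j$ fails is at most $CB_n(c)=o(\sqrt n)$. Each contributes at most $(\log n)/n$ to $\widehat\sigma^2$. Hence $\widehat\sigma^2=n^{-1}\sum_i\varphi_i^2+o_p(1)=\sigma_n^2+o_p(1)$. \qed

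\section{Regularity of the family in Section \ref{s:low}}\label{a:reg}

Conditions (A1) and (A2) hold because $\X$ is bounded, all classes have positive mass, and $\tau\mapsto P^\tau$ is continuous. We check (A3).

\emph{Unique minimiser.} Write the odds of a competing $\gamma$ as $w_k'e^{-\beta T}$. Up to a positive factor depending only on $A$, the conditional mean $\E(V/\pi-1\mid\X)$ at this $\gamma$ equals
\begin{equation}\label{res}
e^{-\beta T}\sum_kw_k'k^A-\sum_kw_kk^A.
\end{equation}
For the likelihood criterion, a minimiser must reproduce the observed conditional law. This determines $\eta$, because $1$, $T$ and $A$ are linearly independent. It also makes (\ref{res}) vanish almost surely, which forces $\beta=0$.

For CAL, the equations for $1$, $A$ and $A^2$ say that (\ref{res}) has mean zero given $A$. If $\beta\ne0$, its covariance with $T$ given $A$ has the sign of $-\beta$ for all three values of $A$. The equation for $T$ then fails, so again $\beta=0$.

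In both cases $w'=w$, because the Vandermonde matrix $(k^s)$ is invertible.

\emph{Invertible Jacobian.} For CAL,
\begin{equation}\label{jac}
M_P=-\E\{(1-V)h(\X)\bar\z^\top\},\qquad\bar\z=\sum_k\rho_{k(0)}\z_k.
\end{equation}
For the other methods, $M_P$ is block triangular and its $\eta$ block is negative definite. At the true $\eta$, the mean score has conditional expectation $\{\sum_k\rho_{k(0)}\pi_k\z_k\}\E(V/\pi-1\mid\X)$. Its $\gamma$ block is therefore (\ref{jac}) with $h=\sum_k\rho_{k(0)}\pi_k\z_k$.

The functions $\rho_{k(0)}\propto w_kk^A$ form a basis for the functions of $A$. In both cases, then, the span of the coordinates of $h$ contains all functions of $A$ and a function $\lambda(A)T$ with $\lambda>0$.

Suppose that (\ref{jac}) annihilates a vector $u$, and let $u_T$ be its coordinate for $T$. The function $\bar\z^\top u$ is $u_TT$ plus a function of $A$. Given $V=0$, it is orthogonal to all functions of $A$, so it equals $u_T\{T-\E(T\mid A)\}$. Orthogonality to $\lambda(A)T$ gives $u_T=0$. Linear independence of the $\rho_{k(0)}$ then gives $u=0$. \qed

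\end{document}
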